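# Growth Laws on the Exploration/Exploitation Front for Noisy, High-Dimensional Bayesian Optimisation with a Squared Exponential Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Bayesian optimisation methods choose points from the Pareto front of posterior mean and standard deviation, but regret bounds do not say what a given position on this front is worth. We compute this for a squared exponential prior on $\mathbb R^d$, noise variance $\nu^2>0$ and a budget of $N<d$ evaluations.

First, consider any rule that queries Pareto-optimal points near, but not at, the exploitative end of the front, after a warm start whose size is independent of $N$ and $d$. With high probability and small relative error, the square of its largest posterior mean grows by the sum of $s^2/(s^2+\nu^2)$ over the queried variances $s^2$. No algorithm gains more from the same variances. For GP-UCB with weights $\beta_t$ in the corresponding range, the value reached is close to $(2\nu^{-2}\sum_t\beta_t)^{1/4}$.

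Second, we give a batch algorithm that needs no warm start. As the batch size and the number of rounds grow, its front tends to a quarter circle, and we find the exact growth rate of any mixture of trade-offs bounded away from pure exploration. The best trade-off gives linear parallel speed-up. It attains at least $e^{-1/2}$ of the best value achievable by any algorithm, and this fraction tends to one as $\nu\to0$.

## 1 Introduction

Bayesian optimisation maximises an expensive function by weighing the posterior mean $\mu$ of a Gaussian process (GP) against its standard deviation $\sigma$. GP-UCB maximises $\mu+\sqrt{\beta_t}\sigma$ (Srinivas et al., 2012), and its batch versions add points using hallucinated observations or pure exploration (Desautels et al., 2014; Contal et al., 2013). Another line of work treats $(\mu,\sigma)$ as two objectives and selects from their Pareto front (Bischl et al., 2014; De Ath et al., 2021; Binois et al., 2021).

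Gupta et al. (2018) build batches from this front in order to hedge between strategies. They observe that it is unclear which strategy is best, and suggest that functions with many local extrema call for more exploration. This raises three questions. What does Pareto optimality guarantee? What is each point of the front worth? Does a mixture of strategies beat the best single one?

Existing theory does not answer them. Recent improvements to sequential and parallel regret bounds (Iwazaki, 2025; Takeno and Iwazaki, 2026) are informative only once the information gain becomes sublinear. This does not happen when the dimension exceeds the budget.

The closest results for such large problems are the following.

- Wüthrich et al. (2021) prove that noise-free variants of EI and UCB reach about a fraction $\sqrt{\log N/\log|\mathbb X|}$ of the expected maximum on a finite domain $\mathbb X$.
- Wu et al. (2023) prove convergence of local Bayesian optimisation to stationary points.
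- Benning and Döring (2026) show that gradient methods progress deterministically on high-dimensional isotropic GPs.
- Singhvi et al. (2026) find that, in high-dimensional *linear* Gaussian bandits, all widths of order $o(\sqrt d)$ are first-order optimal.

We know of no published result giving the value reached on a noisy, nonlinear, high-dimensional GP as a function of the trade-off. This paper gives one, for the squared exponential prior in dimension $d>N$. Our main contributions are:

- A growth law shared by all Pareto-optimal rules on an arc near the exploitative end of the front, after a warm start. It matches an upper bound valid for every algorithm (Theorem 2).
- The resulting law for GP-UCB with exact acquisition maximisation. A large constant weight reaches order $N^{1/4}$, whereas a weight proportional to the squared incumbent reaches the optimal order $N^{1/2}$ (Corollaries 1 and 2).
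- For an explicit algorithm with large batches, the limiting front, the exact value of mixtures of strategies, and the best strategy (Theorem 3 and Corollary 3).

## 2 Problem Statement and Background

Let $f\sim\mathrm{GP}(0,k)$ on $\mathbb R^d$, where $k(x,x')=e^{-|x-x'|^2/2}$. Evaluations carry independent $\mathcal N(0,\nu^2)$ noise, with $\nu>0$. There are at most $N$ evaluations, including any initial data, and **we assume $d>N$ throughout**. We write $\|\cdot\|$ for the norm of the reproducing kernel Hilbert space $\mathcal H$ of $k$.

### 2.1 Batch Bayesian Optimisation

In round $t$ an algorithm chooses $n_t$ points $x_j$, $j\in I_t$, and then observes their values. The posterior after that round has mean $\mu_t$ and standard deviation $\sigma_t$. Put
$$m_t=\sup_x\mu_t(x),\qquad \kappa_t^2=1-\sigma_t^2 .$$

Number the evaluations consecutively. Let $\sigma^{(j)}$ be the standard deviation given the locations of all evaluations before $j$, including pending ones in the same batch. For batches of size one this is $\sigma_{t-1}$. Define
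$$s_j=\sigma^{(j)}(x_j),\qquad a_j=\frac{s_j^2}{s_j^2+\nu^2}.$$

### 2.2 Value

The function $f$ is unbounded, so we measure performance by the value $\mathbb Ef(\hat x)$ of the final recommendation $\hat x$. On a compact domain, maximising value is the same as minimising Bayesian simple regret. The quantity $m_t$ is the best conditional value available after round $t$.

## 3 Front Strategies and the Exploration/Exploitation Tradeoff

**Definition 1.** A *front strategy* chooses each $x_j$, $j\in I_t$, to be Pareto-optimal for $(\mu_{t-1},\sigma^{(j)})$.

This includes GP-UCB with any positive weights, its hallucinated batch version, and sequential random selection from the front.

Suppose that a subspace $\mathcal U$ contains all locations used so far. If $y\in\mathcal U$ and $h\perp\mathcal U$, then $k(y+h,x_j)=e^{-|h|^2/2}k(y,x_j)$. Hence
$$\mu(y+h)=e^{-|h|^2/2}\mu(y),\qquad \kappa(y+h)=e^{-|h|^2/2}\kappa(y). \tag{1}$$

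**Lemma 1.** Suppose $m=m_{t-1}>0$ and $j\in I_t$. For every $p\in[0,1)$ there is a point with $\mu_{t-1}=m\sqrt{1-p}$ and $\sigma^{(j)}\ge\sqrt p$. Consequently every front strategy satisfies
$$\mu_{t-1}(x_j)\ge m\sqrt{1-s_j^2}. \tag{2}$$

*Proof.* The mean vanishes at infinity, so it has a maximiser $y$. By (1), $y$ lies in the span of the data. As $d>N$, we can choose $h$ orthogonal to all earlier locations with $e^{-|h|^2}=1-p$. Then $y+h$ is the required point. If (2) failed, the point with $p=s_j^2$ would dominate $x_j$. □

Inequality (2) is the only consequence of Pareto optimality that we need.

**Definition 2.** Initial data are *$\delta$-aligned* if $m_0\ge1/\delta$ and $\|\mu_0\|\le(1+\delta)m_0$. Round $t$ is *$\delta$-admissible* if $\sum_{j\in I_t}a_j\le\delta m_{t-1}^2$ and every $j\in I_t$ satisfies (2) and
$$\mu_{t-1}(x_j)\ge(1-\delta)m_{t-1},\qquad s_j\ge\frac1{\delta m_{t-1}}. \tag{3}$$

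The two conditions in (3) resemble the relevant region of Gupta et al. (2018): a query should be promising, but not purely greedy.

A single sufficiently high observation is aligned. Section E of the supplementary material shows that a run of Algorithm 1 below produces aligned data with probability at least $1-3\delta$, using a number of evaluations that depends only on $\delta$ and $\nu$.

## 4 Multi-Recommendation along the Front

The points constructed in Lemma 1 suggest an algorithm that needs neither a multi-objective optimiser nor hallucinated observations. A strategy is now a *level* $p\in(0,1)$, the variance to be queried.

> **Algorithm 1**
>
> **input** batch sizes $n_t$ and levels $p_j$, fixed in advance. Set $\mathcal U_0=\{0\}$.
>
> **for** $t=1,\dots,T$:
> 1. Choose $c_t\in\mathcal U_{t-1}$ with $\mu_{t-1}(c_t)\ge m_{t-1}-2^{-t}$.
> 2. Choose orthonormal vectors $e_j\perp\mathcal U_{t-1}$, $j\in I_t$.
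> 3. Evaluate $x_j=c_t+\rho_je_j$, where $e^{-\rho_j^2}=1-p_j$.
> 4. Update the posterior, and set $\mathcal U_t=\mathcal U_{t-1}+\operatorname{span}\{e_j:j\in I_t\}$.
>
> **return** $\hat x=c_{T+1}$.

Step 1 is possible by (1). Perturbing an incumbent in new directions is the basic move of evolution strategies (Beyer, 2001), and orthogonal increments also underlie the spin glass algorithm of Subag (2021). Our contribution is the analysis of the exact noisy posterior and its front.

The worth of level $p$ will turn out to be
$$A(p)=\frac{(1-p)\log\frac1{1-p}}{p+\nu^2}\le1. \tag{4}$$

## 5 Performance Bounds

Complete proofs are in the supplementary material. We begin with an elementary ceiling.

**Theorem 1.** Every algorithm that starts without data satisfies
$$\mathbb Ef(\hat x)\le\Big(\mathbb E\sum_ja_j\Big)^{1/2}\le\sqrt{\frac N{1+\nu^2}}.$$

Our first main result is that admissible front strategies attain the pathwise form of the first inequality.

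**Theorem 2.** There are absolute constants $\delta_0,C>0$ with the following property. Let $\delta\le\delta_0$, condition on $\delta$-aligned initial data, and put
$$J_t=m_0^2+\sum_{r\le t}\sum_{j\in I_r}a_j .$$
For any algorithm, both of the following hold with probability at least $1-C\delta$:

1. $m_t^2\le(1+C\sqrt\delta)J_t$ for all $t$;
2. $m_t^2\ge(1-C\sqrt\delta)J_t$ for all $t$ such that rounds $1,\dots,t$ are $\delta$-admissible.

*Proof outline.* The upper bound comes from $m_t\le\|\mu_t\|$. While these two quantities are close, $\mu_t$ has a single strongly concave peak. The expected gain from a query is then determined by what it reveals about the gradient at the peak, relative to the curvature there. Inequality (2) bounds that curvature in the direction of the query by exactly the amount required. The gain therefore matches the growth of $\|\mu_t\|$, and the peak persists. □

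The constants do not depend on $d$, $N$ or $\nu$, and no independence between the queried directions is assumed.

**Corollary 1.** Fix $\nu,\varepsilon>0$. For all sufficiently small $\delta$, sequential GP-UCB started from $\delta$-aligned data has the following property with probability at least $1-\varepsilon$. For every $t$ such that $9/\delta^2\le\beta_r\le\delta^2m_{r-1}^2$ for all $r\le t$,
$$1-\varepsilon\;\le\;\frac{m_t^4}{m_0^4+2\nu^{-2}\sum_{r\le t}\beta_r}\;\le\;1+\varepsilon .$$

**Corollary 2.** Fix a sufficiently small absolute $\delta$, and start from $\delta$-aligned data with $m_0\ge6/\delta^2$. Let each $x_j$ maximise $\mu_{t-1}+\delta m_{t-1}\sigma^{(j)}$, in batches of size $n_t\le\delta(1+\nu^2)m_{t-1}^2$. With probability at least $1-C\delta$, for all $t$,
$$m_t^2\ge\frac{\delta^2(n_1+\dots+n_t)}{18(1+\nu^2)}.$$

Thus batch GP-UCB with this weight has the order of Theorem 1, uniformly in the noise. Our second main result leaves the exploitative arc.

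**Theorem 3.** Run Algorithm 1 for $N$ evaluations with levels $p_j\le\bar p<1$. Put
$$L_t=\sum_{j\in I_t}A(p_j),\qquad J=\sum_{t\le T}L_t,\qquad K=1+\max_tL_t.$$
For a constant $C$ depending only on $\bar p$ and $\nu$,
$$\sqrt J-2-C\,\frac{T+K\log(2+J/K)}{\sqrt J}\;\le\;\mathbb Ef(\hat x)\;\le\;\sqrt J+\sqrt T+C\sqrt{\log 2N}. \tag{5}$$
Suppose further that $T+K+\log N=o(J)$ and $n_T\to\infty$, with $\bar p,\nu$ fixed. Then $m_T/\sqrt J\to1$ in probability and, uniformly in $x$,
$$\mu_T(x)/\sqrt J\le\sqrt{1-\sigma_T^2(x)}+o_P(1). \tag{6}$$

*Proof outline.* Apart from one scalar per round, the observations are independent measurements in new directions. Their linear parts form an orthonormal family in $\mathcal H$, while their nonlinear parts change the mean by only $O(\sqrt{\log N})$. This gives the upper bound. An explicit step from $c_t$ gives the lower bound, and near-equality of the two bounds determines the shape of $\mu_T$. □

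Together with Lemma 1, (6) says that the rescaled front tends to the quarter circle $\mu^2/J+\sigma^2=1$. It also says that the next recommendations of Algorithm 1 are asymptotically Pareto-optimal: no point of at least the same variance has a mean larger by more than $o_P(\sqrt J)$.

**Corollary 3.** Fix $\nu$, and let Algorithm 1 use $T$ batches of size $n$, with $n,T\to\infty$. Suppose the levels in each batch are the same, are at most a fixed $\bar p<1$, and have empirical distribution converging to a probability measure $\pi$ on $(0,\bar p]$. Then
$$\mathbb Ef(\hat x)=(1+o(1))\Big(N\int A\,d\pi\Big)^{1/2}.$$
The function $A$ has the unique maximiser $p_*=1-e^{-\theta_*}$, where $\theta_*\in(0,1)$ solves
$$(1+\nu^2)(1-\theta_*)e^{\theta_*}=1 .$$
Using only this level gives the value $(1+o(1))\sqrt{(1-\theta_*)N}$. This is asymptotically a fraction $e^{-\theta_*/2}>e^{-1/2}$ of the ceiling in Theorem 1.

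## 6 Examples

**Choosing the weight.** Take $\beta_t=\beta t^\alpha$ with $0\le\alpha<1$, a large constant $\beta$ and a sufficiently high aligned start. By induction, the weights stay in the range of Corollary 1. Hence, with high probability, $m_t$ has order $t^{(1+\alpha)/4}$. Each such schedule is polynomially worse than the rule of Corollary 2. This makes precise the advice to explore more on functions with many extrema.

**Choosing the level.** Solving the equation in Corollary 3 gives the following values.

| $\nu^2$ | best standard deviation $\sqrt{p_*}$ | $A(p_*)$ | fraction of the ceiling |
|---|---|---|---|
| $\to0$ | $\to0$ | $\to1$ | $\to1$ |
| 0.01 | 0.35 | 0.87 | 0.93 |
| 0.1 | 0.56 | 0.62 | 0.83 |
| 1 | 0.73 | 0.23 | 0.68 |
| $\to\infty$ | $\to0.80$ | $\sim1/(e\nu^2)$ | $\to0.61$ |

**Mixing strategies.** In Algorithm 1 the squared value is, to first order, linear in the mixture. Diversity therefore averages the worth of the strategies and cannot beat the best one. The single level $p=1-1/e$ already attains a fraction $e^{-1/2}$ of the ceiling for every $\nu$.

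**Choosing batch sizes.** With a single level, $J=A(p)\sum_tn_t$. In the regime of Theorem 3 the speed-up is thus linear in the arithmetic mean of the batch sizes. For equal batches, the lower bound in (5) loses a fraction $O(1/n+\log T/T)$.

## 7 Conclusion

For a noisy squared exponential GP in dimension $d>N$, the exploration/exploitation front has a quantitative theory. After a warm start, Pareto-optimal queries on an arc near its exploitative end convert variance into value at essentially the largest possible rate. For Algorithm 1 with large batches, the limiting front and the worth of its points are explicit.

Some questions remain open.

- At fixed noise, we determine the best value over all algorithms only within the factor $e^{-\theta_*/2}$.
- Beyond the arc (3), our exact law concerns Algorithm 1, not every front strategy.
- Theorem 2 uses variances that account for pending points. It does not cover arbitrary batches drawn from one unchanged front, as in Gupta et al. (2018).
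- We do not treat other kernels, bounded domains or budgets above $d$.

---

# Supplementary Material

## A Preliminaries and Proof of Theorem 1

Write $\phi(x)=k(\cdot,x)$. A posterior covariance is represented by an operator $0\preceq\Gamma\preceq I$ on $\mathcal H$, with $\sigma^2(x)=\langle\phi(x),\Gamma\phi(x)\rangle$. Let $\Gamma^{(j)}$ correspond to $\sigma^{(j)}$, and set
$$v_j=\Gamma^{(j)}\phi(x_j)\big/\sqrt{s_j^2+\nu^2}.$$

Let $\mathbb E_{t-1}$ condition on the data before round $t$ and on the locations chosen in round $t$. Conditioning on one observation at a time gives $\Gamma^{(j+1)}=\Gamma^{(j)}-v_j\otimes v_j$ and
$$\mu_t=\mu_{t-1}+D_t,\qquad D_t=\sum_{j\in I_t}Z_jv_j .$$
Under $\mathbb E_{t-1}$, these $v_j$ are fixed and the $Z_j$ are independent standard normals. We use three facts.

- **(F1)** $\|v_j\|^2\le a_j$ and $v_j(x_j)=s_j\sqrt{a_j}$. The inequality holds because $\Gamma^2\preceq\Gamma$.
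- **(F2)** $\sum_jv_j\otimes v_j\preceq I$, and $\kappa_t^2(x)=\kappa_{t-1}^2(x)+\sum_{j\in I_t}v_j(x)^2$.
- **(F3)** For $g\in\mathcal H$ we have $|g|,|\nabla g|\le\|g\|$. The second and third derivatives of $g$ along unit vectors are at most $4\|g\|$ in absolute value. The derivatives of $\kappa^2$ up to order three are bounded by an absolute constant.

Fact (F3) follows from $\|\partial_e^q\phi(x)\|^2=(2q-1)!!$ for unit $e$, together with the product rule.

*Proof of Theorem 1.* We have $\mathbb Ef(\hat x)=\mathbb E\mu_T(\hat x)\le(\mathbb E\|\mu_T\|^2)^{1/2}$. Orthogonality of martingale increments and (F1) give $\mathbb E\|\mu_T\|^2\le\mathbb E\sum_ja_j$. Finally, $a_j\le1/(1+\nu^2)$. □

In Sections A–C, the letter $C$ denotes absolute constants.

**Lemma 2.** Let $G=m\,k(\cdot,y)+R$ with $m>0$. Suppose that $R$ and its derivatives up to order three along unit vectors are bounded by $\gamma m$, where $\gamma\le1/100$. Then $G$ has a unique maximiser $c$, its third derivatives are at most $Cm$, and
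$$H:=-\nabla^2G(c)\succeq\max\{\tfrac12,1-C\gamma\}\,mI,\qquad G(c)-G(x)\ge\tfrac m{12}\min\{1,|x-c|^2\}.$$

*Proof.* At distance $r\le1/2$ from $y$,
$$-\nabla^2k(\cdot,y)\succeq e^{-r^2/2}(1-r^2)I\succeq0.66\,I .$$
So $G$ is $(m/2)$-strongly concave on that ball. Outside its interior $G\le0.893m$, whereas $G(y)\ge0.99m$. This gives existence, uniqueness and the growth bound.

Finally, $G(c)\ge G(y)$ implies $k(c,y)\ge1-2\gamma$. Hence $|c-y|^2\le C\gamma$, which gives the remaining bound on $H$. □

## B Proof of Theorem 2

Write $L_t=J_t-J_{t-1}$. Note that $J_0=m_0^2\ge\delta^{-2}$, and that $J_t$ is known before the observations of round $t$.

### Step 1: the upper bound

We use the following self-normalised inequality (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). Let $v_j\in\mathcal H$ be predictable and $Z_j$ conditionally standard normal, and fix $r>0$. With probability at least $1-\delta$, all partial sums $S=\sum Z_jv_j$ and $Q=\sum v_j\otimes v_j$ satisfy
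$$\langle S,(rI+Q)^{-1}S\rangle\le\log\det(I+Q/r)+2\log(1/\delta).$$

Take $r=1/\delta$ and $S_t=\mu_t-\mu_0$. Since $Q\preceq I$ and $\operatorname{tr}Q\le J_t-J_0$,
$$\|S_t\|^2\le(1+\delta)(J_t-J_0)+4\delta^{-1}\log(1/\delta)\le(1+\delta)(J_t-J_0)+4\sqrt\delta J_0 .$$

By (F2), the martingale $\langle\mu_0,S_t\rangle$ has total variance at most $\|\mu_0\|^2$. By Kolmogorov's inequality it stays below $\|\mu_0\|/\sqrt\delta\le2\sqrt\delta J_0$ in absolute value, with probability at least $1-\delta$. Expanding $\|\mu_0+S_t\|^2$ shows that, with probability at least $1-2\delta$,
$$m_t^2\le\|\mu_t\|^2\le(1+C\sqrt\delta)J_t\qquad\text{for all }t. \tag{7}$$

### Step 2: a potential

Put
$$\lambda_t=\delta\sqrt{J_t},\qquad F_t=\max_x\{\mu_t(x)+\lambda_t\kappa_t^2(x)\}.$$
Then $m_t\le F_t\le m_t+\lambda_t$. The extra term will pay for queries that learn the height of the peak instead of its location.

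Fix a small absolute constant $\eta$. Call round $t$ *regular* if rounds $1,\dots,t$ are admissible and
$$(1-\eta)\sqrt{J_r}\le m_r\le\|\mu_r\|\le(1+\eta)\sqrt{J_r}\qquad\text{for all }r<t .$$
Regularity is known before the observations of round $t$.

In a regular round, abbreviate $m=m_{t-1}$, $\mu=\mu_{t-1}$, $\lambda=\lambda_t$, $L=L_t$ and $D=D_t$. Since $L\le\delta m^2$, the numbers $m$, $\sqrt{J_{t-1}}$ and $\sqrt{J_t}$ are within a factor of two of each other.

If $y$ maximises $\mu$, then
$$\|\mu-m\phi(y)\|^2=\|\mu\|^2-m^2\le C\eta m^2 .$$
By (F3), Lemma 2 therefore applies to
$$G=\mu+\lambda\kappa_t^2,$$
provided $\eta$ and $\delta_0$ are small enough. Let $c$ and $H$ be as in that lemma. Define $V(x)=\sum_{j\in I_t}v_j(x)^2$ and $V_t=V(c)$. All of these are fixed under $\mathbb E_{t-1}$.

Let $c'$ attain $F_{t-1}$, and put $w=\min\{1,|c-c'|^2\}$. By (F2),
$$G(c')\ge F_{t-1}+\lambda V(c'),\qquad V(c)\le2V(c')+2\|\phi(c)-\phi(c')\|^2\le2V(c')+4w .$$
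Lemma 2 gives $G(c)-G(c')\ge mw/12\ge2\lambda w$. Combining these inequalities,
$$G(c)\ge F_{t-1}+\tfrac12\lambda V_t. \tag{8}$$

### Step 3: the effect of the observations

We have $F_t=\max(G+D)$. Evaluate $G+D$ at $c+h$, where $h=H^{-1}\nabla D(c)$ and so $|h|\le2\|D\|/m$. Taylor's theorem and (F3) give
$$F_t\ge G(c)+D(c)+\Psi,\qquad \Psi=\tfrac12\langle\nabla D(c),H^{-1}\nabla D(c)\rangle-C_1\frac{\|D\|^3}{m^2}, \tag{9}$$
for an absolute constant $C_1$.

Since $\mathbb E_{t-1}\|D\|^4\le3L^2$ and $L\le\delta m^2$,
$$\mathbb E_{t-1}\Psi\ge\tfrac12\sum_{j\in I_t}\langle\nabla v_j(c),H^{-1}\nabla v_j(c)\rangle-C\sqrt\delta\,\frac Lm. \tag{10}$$

By (F2), the map $(Z_j)\mapsto D$ is 1-Lipschitz. The gradient of $\Psi$ with respect to $(Z_j)$ therefore has norm at most $2\|D\|/m+3C_1\|D\|^2/m^2$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}_{t-1}\Psi\le CL/J_t. \tag{11}$$

### Step 4: the use of Pareto optimality

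Fix $j\in I_t$, drop the index $j$, and put $u=x-c$. Let $\Delta=1-\mu(x)/m$. By (3), $\Delta\le\delta$. By (2), $s^2\ge\Delta(2-\Delta)\ge(2-\delta)\Delta$.

As $\mu(c)\le m$, $\kappa_t\le1$ and $\sigma_t(x)\le s$,
$$G(c)-G(x)\le m\Delta+\lambda s^2\le m\min\{(\tfrac12+C\delta)s^2,\;C\delta\}. \tag{12}$$
Lemma 2 now gives $|u|\le C\min\{s,\sqrt\delta\}$. By Taylor's theorem and (F1),
$$\tfrac12\langle u,Hu\rangle\le(\tfrac12+C\sqrt\delta)\,ms^2,\qquad \langle\nabla v(c),u\rangle\ge(1-C\sqrt\delta)\,s\sqrt a-|v(c)| .$$

For every vector $g$ and scalar $\tau$,
$$\tfrac12\langle g,H^{-1}g\rangle\ge\tau\langle g,u\rangle-\tfrac12\tau^2\langle u,Hu\rangle .$$
Take $g=\nabla v(c)$ and $\tau=\sqrt a/(ms)$. Using $1/(ms)\le\delta$ from (3),
$$\tfrac12\langle\nabla v(c),H^{-1}\nabla v(c)\rangle\ge(\tfrac12-C\sqrt\delta)\frac am-\delta\sqrt a\,|v(c)| .$$
Moreover,
$$\delta\sqrt a\,|v(c)|\le\frac{\lambda v(c)^2}4+\frac{\delta^2a}\lambda\le\frac{\lambda v(c)^2}4+\frac{2\delta a}m.$$

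Sum over $j$ and combine with (8)–(10). With $\xi_t=\Psi-\mathbb E_{t-1}\Psi$, every regular round satisfies
$$F_t-F_{t-1}\ge(\tfrac12-C\sqrt\delta)\frac{L_t}{m_{t-1}}+\tfrac14\lambda_tV_t+D_t(c)+\xi_t. \tag{13}$$

### Step 5: the martingale terms

All sums in this step run over regular rounds.

The variable $D_t(c)$ is conditionally $\mathcal N(0,V_t)$. Apply Ville's inequality to the exponential martingale with parameter $-\lambda_0/4$, noting that $\lambda_t\ge\lambda_0\ge1$. With probability at least $1-\delta$, for all $t$,
$$\sum_{r\le t}\big(D_r(c)+\tfrac18\lambda_rV_r\big)\ge-4\log(1/\delta)\ge-4\sqrt\delta\sqrt{J_0}.$$
Here $c$ denotes the centre of the round concerned.

By (11), the martingale $\sum_r\xi_r/\sqrt{J_r}$ has total variance at most
$$C\,\mathbb E\sum_r\frac{L_r}{J_r^2}\le\frac C{J_0}\le C\delta^2 .$$
With probability at least $1-C\delta$, it never exceeds $\sqrt\delta$ in absolute value. Summation by parts then gives $|\sum_{r\le t}\xi_r|\le2\sqrt\delta\sqrt{J_t}$ for all $t$.

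### Step 6: closing the induction

Work on the events of Steps 1 and 5, and let round $t$ be regular. Sum (13), using (7), $F_0\ge\sqrt{J_0}$ and
$$\frac{L_r}{2\sqrt{J_{r-1}}}\ge\sqrt{J_r}-\sqrt{J_{r-1}} .$$
This gives
$$F_t\ge(1-C\sqrt\delta)\sqrt{J_t}+\tfrac18\sum_{r\le t}\lambda_rV_r .$$
Since $F_t\le m_t+\delta\sqrt{J_t}$, and using (7) again,
$$m_t\ge(1-C\sqrt\delta)\sqrt{J_t},\qquad \sum_{r\le t}\lambda_rV_r\le C\sqrt\delta\sqrt{J_t}. \tag{14}$$

Choose $\delta_0$ so that the relative errors in (7) and (14) are below $\eta$. Then round $t+1$ is regular whenever it is admissible. The same holds for round 1 by alignment, and induction completes the proof. □

## C Proofs of Corollaries 1 and 2

**Admissibility.** Let $x$ maximise $\mu+b\sigma^{(j)}$, where $3/\delta\le b\le\delta m$. Lemma 1 with $p=b^2/(m^2+b^2)$ shows that
$$\mu(x)+bs\ge\sqrt{m^2+b^2}. \tag{15}$$
A maximiser exists because the acquisition function tends to $b$ at infinity. It is Pareto-optimal, so (2) holds. From (15),
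$$m-\mu(x)\le b\le\delta m,\qquad s\ge\frac b{3m}\ge\frac1{\delta m}.$$
Thus (3) holds as well.

**Proof of Corollary 2.** Here $b=\delta m_{t-1}$. The batch condition holds because $a_j\le1/(1+\nu^2)$. On the event of Theorem 2, induction gives $m_t\ge m_0/2\ge3/\delta^2$, so every round is admissible. Also $s_j\ge\delta/3$, and hence $a_j\ge\delta^2/(9(1+\nu^2))$. The claim follows from $m_t^2\ge J_t/2$. □

**Proof of Corollary 1.** Here $b=\sqrt{\beta_r}$, and the batch condition holds because $a\le1\le\delta m^2$. Work on the event constructed in Section B. Let $o(1)$ denote quantities that tend to zero with $\delta$, uniformly in everything except $\nu$.

By (7) and (14), Lemma 2 applies with $\gamma=O(\delta^{1/4})$. Thus $H\succeq(1-o(1))mI$.

In the notation of Step 4, put $q=|v(c)|/(s\sqrt a)$. Since $s\sqrt a=v(x)\le|v(c)|+\sqrt a\,|u|$, we have $|u|\ge(1-q)s$. The first inequality in (12) and Taylor's theorem give
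$$m-\mu(x)\ge\tfrac12ms^2\big((1-q)_+^2-o(1)\big).$$
Put $z=sm/b$. Substituting into (15) yields
$$2z-z^2\big((1-q)_+^2-o(1)\big)\ge1-\delta^2 .$$

Call a step *good* if $q\le\delta^{1/4}$. On a good step the last inequality forces $z=1+o(1)$. Hence
$$J_{r-1}a_r=(1+o(1))\,\beta_r/\nu^2 .$$

By (3) and (14),
$$\sum_{r\le t}a_rq_r^2\le\delta^2\sum_{r\le t}m_{r-1}^2V_r\le C\delta\sqrt{J_t}\sum_{r\le t}\lambda_rV_r\le C\delta^{3/2}J_t .$$
So the sum of $a_r$ over the remaining steps is at most $C\delta J_t$.

On every step $s\ge b/(3m)$, which gives $\beta_r/\nu^2\le CJ_{r-1}a_r$ once $\delta\le\nu$. The remaining steps therefore contribute $O(\delta J_t^2)$ to each of $\sum J_{r-1}a_r$ and $\sum\beta_r/\nu^2$.

Finally, $\sum a_r^2\le J_t\le\delta^2J_t^2$, and so
$$J_t^2=J_0^2+\sum_{r\le t}(2J_{r-1}a_r+a_r^2)=m_0^4+\frac2{\nu^2}\sum_{r\le t}\beta_r+o(1)J_t^2 .$$
Since $m_t^4=(1+o(1))J_t^2$, the result follows. □

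## D Proof of Theorem 3

In this section constants may depend on $\bar p$ and $\nu$. Write $A_j=A(p_j)$ and $\alpha_j=\sqrt{1-p_j}$, so that $\sqrt{A_j}=\alpha_j\rho_j/\sqrt{p_j+\nu^2}$.

### Step 1: the exact posterior

For $j\in I_t$, put $\chi_j=\phi(x_j)-\alpha_j\phi(c_t)$. Explicitly,
$$\chi_j(x)=\alpha_j\,k(x,c_t)\big(e^{\rho_j\langle x,e_j\rangle}-1\big). \tag{16}$$
This vanishes on $e_j^\perp$. Hence $\chi_j$ is orthogonal to $\phi(c_t)$, to the features of all earlier data, and to the other $\chi_i$ of its batch. Also $\|\chi_j\|^2=p_j$.

Let $y_j$ be the observation at $x_j$. Under $\mathbb E_{t-1}$, the variables
$$\frac{f(c_t)-\mu_{t-1}(c_t)}{\sigma_{t-1}(c_t)},\qquad \frac{y_j-\alpha_jf(c_t)}{\sqrt{p_j+\nu^2}}\quad(j\in I_t)$$
therefore form a standard Gaussian vector in $\mathbb R^{n_t+1}$.

The observations reveal $n_t$ linearly independent functionals of this vector. Its conditional expectation given the observations, denoted $(\omega_t,(\zeta_j)_{j\in I_t})$, is thus its orthogonal projection onto a hyperplane. In particular, it is a centred Gaussian vector with
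$$\operatorname{Var}\omega_t\le1,\qquad \operatorname{Var}\zeta_j\le1,\qquad \sum_{j\in I_t}(1-\operatorname{Var}\zeta_j)\le1 .$$

Condition first on the whole vector, and then take the expectation given the observations. This gives
$$\mu_t=\mu_{t-1}+\omega_t\psi_t+\sum_{j\in I_t}\frac{\zeta_j\chi_j}{\sqrt{p_j+\nu^2}},\qquad \psi_t=\frac{\Gamma_{t-1}\phi(c_t)}{\sigma_{t-1}(c_t)}, \tag{17}$$
where $\Gamma_{t-1}$ is the posterior covariance operator after round $t-1$. The function $\psi_t$ has norm at most one and is a combination of kernels centred in $\mathcal U_{t-1}$.

### Step 2: the upper bound

For $j\in I_t$, let
$$\ell_j(x)=\langle x,e_j\rangle\,k(x,c_t)=\partial_{e_j}\phi(c_t)(x).$$
These functions are orthonormal across all rounds. Indeed, if $i$ belongs to the same round as $j$ or to an earlier one, then $\langle\ell_i,\ell_j\rangle=\partial_{e_j}\ell_i(c_t)=\mathbf 1\{i=j\}$, because $e_j$ is orthogonal to both centres.

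Splitting off the linear part of (16), write $\mu_T=\Theta+\Lambda+R$, where
$$\Theta=\sum_t\omega_t\psi_t,\qquad \Lambda=\sum_j\sqrt{A_j}\,\zeta_j\ell_j .$$
Then $\mathbb E\|\Theta\|^2\le T$ and $\mathbb E\|\Lambda\|^2\le J$.

To bound $R$, fix $x$ and put $z_j=\langle x,e_j\rangle$ and $S_j=\sum_{i\ge j}z_i^2$. For $j\in I_t$, the centre $c_t$ is orthogonal to every $e_i$ with $i\ge j$. Hence $k(x,c_t)\le e^{-S_j/2}$.

Using $|e^y-1-y|\le y^2e^{|y|}/2$, $|z_j|\le\sqrt{S_j}$ and the boundedness of $\rho_j$,
$$|R(x)|\le C\max_j|\zeta_j|\sum_j(S_j-S_{j+1})e^{-S_j/4}\le4C\max_j|\zeta_j| .$$
Since $\mathbb E\max_j|\zeta_j|\le\sqrt{2\log2N}$,
$$\mathbb E\sup_x|\mu_T(x)-\Lambda(x)|\le\sqrt T+C\sqrt{\log2N}. \tag{18}$$
Together with $\sup\Lambda\le\|\Lambda\|$, this proves the upper bound in (5).

### Step 3: the lower bound

Put $M_t=(K+L_1+\dots+L_t)^{1/2}$. In round $t$, write $M=M_{t-1}$ and $L=L_t$, so that $L\le K\le M^2$. Define
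$$h=\sum_{j\in I_t}z_je_j,\qquad z_j=\frac{\sqrt{A_j}\,\zeta_j}M,\qquad B=\sum_{j\in I_t}A_j\zeta_j^2=M^2|h|^2 .$$
By (16) and (17),
$$\mu_t(c_t+h)=e^{-B/2M^2}\Big[\mu_{t-1}(c_t)+\omega_t\psi_t(c_t)+\sum_{j\in I_t}\frac{\alpha_j\zeta_j(e^{\rho_jz_j}-1)}{\sqrt{p_j+\nu^2}}\Big].$$

Average this expression with its value after changing the sign of the whole vector $(\omega_t,\zeta)$, which preserves its law. The term in $\omega_t$ cancels. Each factor $\zeta_j(e^{\rho_jz_j}-1)$ becomes $\zeta_j\sinh(\rho_jz_j)$, which is at least $\zeta_j\rho_jz_j$. Therefore
$$\mathbb E_{t-1}m_t\ge\mathbb E_{t-1}\big[e^{-B/2M^2}(m_{t-1}+B/M)\big]-2^{-t}.$$

We have $m_{t-1}\ge0$, $L-1\le\mathbb E_{t-1}B\le L$ and $\mathbb E_{t-1}B^2\le3L^2$. Using $e^{-y}\ge1-y$,
$$\mathbb Em_t\ge\Big(1-\frac L{2M^2}\Big)\mathbb Em_{t-1}+\frac{L-1}M-\frac{3L^2}{2M^3}-2^{-t}.$$

Let $g_t=(M_t-\mathbb Em_t)_+$. We have
$$M_t\le M+\frac L{2M},\qquad 0\le1-\frac L{2M^2}\le\frac M{M_t},\qquad M_t\le\sqrt2M .$$
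It follows that
$$M_tg_t\le M_{t-1}g_{t-1}+\sqrt2\Big(1+\frac{3KL_t}{2M_{t-1}^2}\Big)+2^{-t}M_T .$$

Now $M_0g_0=K$ and $\sum_tL_t/M_{t-1}^2\le2\log(1+J/K)$. Summing gives
$$g_T\le1+C\,\frac{T+K\log(2+J/K)}{M_T}.$$
Since $M_T\ge\sqrt J$ and $\mathbb Ef(\hat x)\ge\mathbb Em_T-1$, the lower bound in (5) follows.

### Step 4: the limiting front

Assume $T+K+\log N=o(J)$. Step 3, applied to the first $T-1$ rounds, gives
$$\mathbb E\mu_T(c_T)=\mathbb E\mu_{T-1}(c_T)\ge(1-o(1))\sqrt J .$$
By (18), the same bound holds for $\mathbb E\Lambda(c_T)$. Hence
$$\mathbb E\|\Lambda-\sqrt J\,\phi(c_T)\|^2\le2J-2\sqrt J\,\mathbb E\Lambda(c_T)=o(J).$$
Using (18) again,
$$\sup_x\big|\mu_T(x)/\sqrt J-k(x,c_T)\big|\to0\quad\text{in probability}. \tag{19}$$
In particular, $m_T/\sqrt J\to1$.

The last batch consists of $n_T$ independent noisy measurements of multiples of $f(c_T)$. Thus
$$\sigma_T^2(c_T)\le\frac{1+\nu^2}{(1-\bar p)\,n_T}\to0 .$$
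Cauchy–Schwarz, applied to $I-\Gamma_T$ and then to $\Gamma_T$, gives
$$\kappa_T(x)\ge\langle\phi(x),(I-\Gamma_T)\phi(c_T)\rangle\ge k(x,c_T)-\sigma_T(c_T).$$
Together with (19), this proves (6). □

## E Proof of Corollary 3 and the Warm Start

**Corollary 3.** Here $J=(1+o(1))N\int A\,d\pi$, and the error terms in (5) are $o(\sqrt J)$. This proves the first claim.

With $\theta=-\log(1-p)$,
$$A(p)=\frac\theta{(1+\nu^2)e^\theta-1}.$$
Its derivative in $\theta$ has the sign of $(1+\nu^2)(1-\theta)e^\theta-1$. This expression is strictly decreasing for $\theta>0$, positive at $0$ and negative at $1$. At its root, $A(p_*)=1-\theta_*$ and $(1+\nu^2)A(p_*)=e^{-\theta_*}$. □

**Warm start.** Let $\delta\le1/2$, and run Algorithm 1 with $T$ batches of size $n$ at the single level $p=\delta^2$. The functions $\chi_j$ are mutually orthogonal, and $A(p)\ge(1-p)p/(p+\nu^2)$. So (17) gives
$$(\mathbb E\|\mu_T\|^2)^{1/2}\le\sqrt T+\sqrt{\frac{Np}{p+\nu^2}}\le\sqrt T+\sqrt{\frac J{1-p}} .$$

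As $n,T\to\infty$, Theorem 3 therefore implies
$$\mathbb E(\|\mu_T\|-m_T)\le(\delta^2+o(1))\sqrt J,\qquad m_T/\sqrt J\to1\ \text{in probability}.$$
The variable $\|\mu_T\|-m_T$ is nonnegative. By Markov's inequality, it is at most $\delta\sqrt J/2$ with probability at least $1-2\delta-o(1)$.

Hence there are $n$ and $T$, depending only on $\delta$ and $\nu$, for which the data are $\delta$-aligned with probability at least $1-3\delta$. Enlarging them also makes $m_T$ exceed any prescribed constant. □
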